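# Near-Optimal Frequency Moment Estimation on Every Known Network, and a Lifting Theorem for the Coordinator Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $s$ servers sit at nodes of a network whose topology is known. Server $j$ holds a non-negative integer vector $x(j)$ of dimension $n$, and the goal is a $1\pm\varepsilon$ approximation to a statistic of $x=\sum_j x(j)$. When the network is a star, this is the coordinator model, in which the moment $F_k=\sum_i x_i^k$ takes $\tilde\Theta(s^{k-1}/\varepsilon^2)$ bits for $k\ge2$.

For fixed $k\ge 2$ and $n\ge c_ks^k/\varepsilon^2$, we determine the complexity of $F_k$ on every network, up to polylogarithmic factors. The result covers the number of rounds, the total communication, and the tradeoff between them. The only obstruction is the coordinator lower bound applied to subsets of the servers. For example, the optimal total communication is $\tilde\Theta(\varepsilon^{-2}\max_t t^{k-1}r_t)$, where $r_t$ is the largest $r$ such that some $t$ servers are pairwise at distance at least $r$. For constant $\varepsilon$, we also determine the optimal number of rounds for $\sum_i f(x_i)$ on every network, for every non-decreasing $f$ of bounded doubling.

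We then prove a lifting theorem for a class of statistics that includes all symmetric norms. If such a statistic has a coordinator protocol with $\mathrm{poly}(s,1/\varepsilon)$ communication up to logarithms, then its coordinator complexity determines its round complexity on every network. This holds up to a $\mathrm{poly}(1/\varepsilon)$ and polylogarithmic factor, a logarithmic loss in accuracy, and a constant factor in the dimension.

## 1 Introduction

Most of what is known about the communication needed to summarize distributed data concerns the *coordinator model*, in which each of $s$ servers has a private channel to one central party. Its basic problem is to estimate $F_k(x)=\sum_i x_i^k$, where $x$ is the sum of the servers' non-negative vectors.

Cormode, Muthukrishnan and Yi [CMY11] introduced the problem. Woodruff and Zhang [WZ12] removed the polynomial dependence on the dimension and proved that about $s^{k-1}/\varepsilon^2$ bits are needed. Following work of Kannan, Vempala and Woodruff [KVW14], this bound was matched for $k\ge2$ by Esfandiari, Kacham, Mirrokni, Woodruff and Zhong [EKM+24]. Their protocol also handles a class of sums $\sum_i f(x_i)$, using $\tilde O(c_f[s]/\varepsilon^2)$ bits for a parameter $c_f[s]$ of the function. Huang, Xiong, Zhu and Wei [HXZW25] simplified the protocol for $F_k$ and extended it to streams. Woodruff, Xie and Zhou [WXZ26] settled the range $1<k<2$.

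These protocols collect samples from all servers in one place. In a general network this can be far too expensive, because the samples may have to cross long paths or thin cuts. Esfandiari et al. point out this difficulty and ask which problems remain efficient on general topologies. Their positive results there concern linear algebra.

For moments, Jayaram and Woodruff [JW19] give protocols on arbitrary graphs when $k\le2$. Su and Vu [SV19] study $k>2$ with one item per node, and obtain worst-case bounds as well as fast algorithms for rapidly mixing graphs. To our knowledge, no bound for $k>2$ was known to be tight on every graph.

> **Question 1:** How many rounds, and how much communication, does $F_k$ estimation need on a given network?

Bounds that are tight on every graph are known for some other functions. Chattopadhyay, Radhakrishnan and Rudra [CRR14, CR15] obtain them for total communication. Chattopadhyay, Langberg, Li and Rudra [CLLR17] obtain them for the round complexity of problems such as disjointness and element distinctness. These works combine two-party lower bounds. High moments call for a different argument, since two parties can estimate $F_k$ with $\tilde O(1/\varepsilon^2)$ bits, and the difficulty appears only when there are many parties.

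One would also like a general principle, so that a bound proved in the coordinator model need not be proved again for each topology.

> **Question 2:** Does the complexity of a statistic in the coordinator model determine its complexity on other networks?

### 1.1 Our Results

The network is a connected graph $G=(V,E)$ known to all nodes, with a set $K\subseteq V$ of $s\ge2$ servers. Edge $e$ carries up to $u_e\ge1$ bits in each direction per round, at a price of $p_e\ge0$ per bit. The *time* of a protocol is its number of rounds, and its *cost* is the total price it pays. With $u_e=\Theta(\log|V|)$ this is the CONGEST model with known topology.

The entries of $x$ are integers bounded by some $M\ge s$, and $\varepsilon\le1/4$. The notation $\tilde O$ hides factors polylogarithmic in $|V|$, $n$, $M$ and $1/\varepsilon$. Section 2 gives the remaining conventions.

All our bounds use one property of the network: any $t$ servers can exchange about $b(t)$ bits each among themselves, with partners of the network's choosing.

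**Definition 1.1 (Support).** Let $b:\{2,\dots,s\}\to[1,\infty)$. The network *supports $b$ within time $R$ and cost $W$* if the following holds for every $S\subseteq K$ of size $t\ge2$. There are weights $\varphi_P\ge0$ on the simple paths $P$ that have at most $R$ edges and join two distinct members of $S$, such that:

1. the total weight is at least $t\,b(t)/8$, and the paths ending at any one server weigh at most $b(t)$;
2. the paths through any edge $e$ weigh at most $Ru_e$;
3. $\sum_P\varphi_P\sum_{e\in P}p_e\le W$.

Let $\tau_G(b)$ be the least integer $R$ for which this holds with $W=\infty$.

Our first theorem answers Question 1.

**Theorem 1.2 (Moments).** *Fix $k\ge2$ and let $b(t)=t^{k-2}/\varepsilon^2$.*

1. *If $G$ supports $b$ within time $R$ and cost $W$, then $F_k$ can be $(1\pm\varepsilon)$-approximated in time $\tilde O(R)$ and cost $\tilde O(W)$.*
2. *Suppose $n\ge c_ks^k/\varepsilon^2$ for a large enough constant $c_k$. If any protocol $(1\pm\varepsilon)$-approximates $F_k$ in time $R$ and cost $W$, then $G$ supports $b$ within time $\tilde O(R)$ and cost $\tilde O(W)$.*

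In particular, the optimal time is $\tilde\Theta(\tau_G(b))$. Table 1 lists some explicit consequences. There, $r_t$ is the largest $r$ such that some $t$ servers are pairwise at distance at least $r$ under the prices. Also, $\chi_t$ is the least total bandwidth of an edge set whose removal leaves at least $t$ components containing servers, and
$$\Psi=\varepsilon^{-2}\max_{2\le t\le s}t^{k-1}/\chi_t .$$

| Network | Measure | Optimal bound for $F_k$ |
|---|---|---|
| Arbitrary | cost | $\tilde\Theta(\varepsilon^{-2}\max_{2\le t\le s}t^{k-1}r_t)$ |
| $K=V$, unit prices | cost | $\tilde\Theta(s^{k-1}/\varepsilon^2)$ |
| Arbitrary | time | between $\tilde\Omega(\Psi)$ and $\tilde O(\Psi+\lvert V\rvert)$ |
| $K=V$, simple and $d$-regular, unit bandwidths, $k\ge3$ | time | $\tilde\Theta(s^{k-2}/(d\varepsilon^2))$ |

*Table 1: Consequences of Theorem 1.2 for $n\ge c_ks^k/\varepsilon^2$, proved in Section 6.*

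By the second row, every connected graph on the servers, even a path, matches the total communication of the coordinator model. By the last row, bottlenecks do not matter in a regular graph when $k\ge3$.

The same protocol handles general sums. Let $f$ be non-decreasing on $\{0,\dots,M\}$ with $f(0)=0<f(1)$, and put $f(y)=f(M)$ for $y>M$. Define
$$\kappa_f(t)=\min\Big\{n,\ \max_{y\ge1}\frac{f(ty)}{f(y)}\Big\},\qquad b_f(t)=\max_{1\le t'\le t}\frac{\kappa_f(t')}{t'^2}.$$

**Theorem 1.3 (Sums).** *Suppose $f(2y)\le\Lambda f(y)$ for all $y$, where $\Lambda$ is a constant. If $G$ supports $b_f/\varepsilon^2$ within time $R$ and cost $W$, then $\sum_if(x_i)$ can be $(1\pm\varepsilon)$-approximated in time $\tilde O(R)$ and cost $\tilde O(W)$. Conversely, every protocol needs time $\tilde\Omega(\tau_G(b_f))$.*

Thus for constant $\varepsilon$ the optimal time is $\tilde\Theta(\tau_G(b_f))$, in every dimension. The definition of $c_f$ in [EKM+24] gives $b_f(t)\le c_f[t]/t$. On a star we therefore recover their bit bound for integer inputs, though with more than two rounds.

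To address Question 2, define the *tail count* $N_x(\lambda)=|\{i:x_i\ge\lambda\}|$. A *statistic* is a function $\Phi$ of non-negative integer vectors with entries at most $M$, such that $\Phi(0)=0$ and $\Phi>0$ elsewhere.

**Definition 1.4 (Stability).** For $\Lambda\ge1$, a statistic is *$\Lambda$-stable* if for all $0<\delta\le1$ and all nonzero $x,y$,
$$N_y(\lambda)\le N_x(\lambda)\le(1+\delta)N_y(\lambda)\ \text{ for all }\lambda\ge1\quad\Longrightarrow\quad|\ln\Phi(x)-\ln\Phi(y)|\le\Lambda\delta .$$

Every symmetric norm and every sum $\sum_if(x_i)$ with $f$ as above is $1$-stable. The exponential of the Shannon entropy is $(1+\ln M)$-stable. We check these examples in Section 7.

**Theorem 1.5 (Lifting; informal version of Theorem 7.1).** *Let $\Phi$ be $\tilde O(1)$-stable, and suppose that for every $t$ it has a $t$-server coordinator protocol with $\mathrm{poly}(t,\log(nM),1/\varepsilon)$ bits. There is a function $\beta^*$, defined only by the coordinator complexity of $\Phi$, such that on every network:*

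1. *a $1\pm\varepsilon$ approximation in dimension $4n$ needs time $\tilde\Omega(\tau_G(\beta^*))$;*
2. *an $e^{\pm O(\varepsilon\log M)}$ approximation in dimension $n$ can be computed in time $\mathrm{poly}(1/\varepsilon)\cdot\tilde O(\tau_G(\beta^*))$.*

The formal version applies to all stable statistics, with an explicit extra factor that is small under the hypothesis above. Unlike Theorem 1.2, it concerns time only and is not tight in $\varepsilon$. All our results concern one global answer. We do not treat the personalized model of [EKM+24], in which each node wants an answer for its own neighborhood.

### 1.2 Our Techniques

**A tournament of candidates.** We merge the servers into groups by repeated pairing. The leader of each group keeps a short list of coordinates that may be large. When two groups merge, the new leader asks its group for the exact group total of each candidate and keeps the best ones.

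For $F_k$ with constant $\varepsilon$, the lists have length about $t^{k-2}$ when $t$ groups remain. They therefore shrink as the groups grow, and only polylogarithmically many candidates cross the last link. Checking a list requires a broadcast inside the group, but the links inside the group have already carried longer lists.

**Why large coordinates survive.** The initial candidates are sampled with probability proportional to their local values. Consider a coordinate of total value $\lambda$. For each group we define a threshold above which the group never discards a candidate. The main step shows that these thresholds, summed over all groups of all levels, total at most $\lambda/2$. Hence half of the coordinate's mass lies at servers from which it cannot be eliminated, and one of those servers samples it. The argument needs no balance between group sizes, so the network may choose the pairs.

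Sampling followed by verification appears in [EKM+24], and local thresholding appears in [HXZW25]. We pass from large coordinates to tail counts by the subsampling method of Indyk and Woodruff [IW05].

**Every protocol yields a pairing.** Suppose the flow in Definition 1.1 does not exist. By linear programming duality there are cheap edge lengths under which most of the $t$ servers are far apart. We then simulate the network in the coordinator model. Each server simulates a shrinking ball around itself, and the coordinator simulates a shrinking exterior. The resulting protocol beats the coordinator lower bound.

This is a many-party form of the moving cut argument [DHK+12, CLLR17, HWZ21]. An expander decomposition [KVV04] rounds the flow to actual pairs. Building a tree from repeated matchings is familiar from network design [MRS+98].

**What the tournament misses, everyone misses.** The tournament fails to count coordinates of value $\lambda$ only when there are very many coordinates of value at least $\lambda/t$, for some $t$. In that case set disjointness can be hidden among the smaller coordinates. So a stable statistic with an efficient coordinator protocol cannot depend much on the missed ones. Related embeddings underlie the streaming characterizations in [BO10, BBC+17]. We apply the embedding twice, which lets us absorb a logarithmic loss in the number of players.

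## 2 Preliminaries

### 2.1 Notation and Model

Let $L=\lceil c_0\ln(|V|nM/\varepsilon)\rceil$ for a large constant $c_0$. A word has $O(L)$ bits, and $\tilde O$ hides powers of $L$ whose exponents may depend on $k$, or on $\Lambda$ in Theorem 1.3. For $U\subseteq K$, write $x_i(U)=\sum_{j\in U}x_i(j)$. The symbol $\oplus$ denotes concatenation. We put
$$t^*=\lfloor t/2\rfloor+1,\qquad H=\lceil32\ln s\rceil .$$

Bandwidths are integers and randomness is shared. A designated server $o$ must output a correct estimate with probability at least $9/10$. Time and cost are measured in the worst case. Silence is free, so we restrict all protocols to $e^{O(L)}$ rounds, that is, to polynomially many.

For a fixed approximation problem, $C(t)$ denotes its worst-case communication in the coordinator model with $t$ servers, shared randomness and error $1/3$. We allow the estimate to be output by any one party chosen by the shared randomness. For $t\ge2$, define
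$$\beta(t)=1+\max_{2\le t'\le t}C(t')/t' .$$

We often use the following *scaling* property, which follows by rescaling the weights. If $G$ supports $b$ within time $R$ and cost $W$, and $b'\le\alpha b$ with $\alpha\ge1$, then $G$ supports $b'$ within time $\alpha R$ and cost $\alpha W$.

### 2.2 Known Results

**Fact 2.1** [Gro09, Jay09]. *Let $t\ge2$ players hold subsets of $[J]$ that are either pairwise disjoint, or have one element common to all and are otherwise pairwise disjoint. Distinguishing the cases with error $1/3$ needs at least $J/(c_1t)$ bits, for an absolute constant $c_1\ge1$.*

**Fact 2.2** [WZ12]. *For $F_k$ with fixed $k\ge2$, $t\ge2$, $n\ge c_kt^k/\varepsilon^2$ and $M\ge t$, we have $t+C(t)=\tilde\Omega(t^{k-1}/\varepsilon^2)$.*

For $t$ below a constant, Fact 2.2 follows from the two-party Gap-Hamming bound [CR12]. Our convention on who outputs changes $C(t)$ by at most a word, which the statement absorbs.

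**Fact 2.3** [JS89]. *Consider the lazy random walk on a weighted graph of conductance at least $\phi$. From a vertex of stationary probability $\pi$, it is within total variation distance $1/4$ of stationarity after $O(\phi^{-2}\log(2/\pi))$ steps.*

**Fact 2.4** [LMR94]. *Packets with prescribed simple paths of length at most $D$, with at most $D'$ paths through any edge, can be scheduled in $O(D+D')$ rounds.*

## 3 Building a Tournament

**Lemma 3.1 (Pairing).** *Suppose $G$ supports $b$ within time $R$ and cost $W$. Every set $S$ of $t\ge2$ servers contains at least $t/32$ disjoint pairs such that all pairs can simultaneously exchange $\lceil b(t)\rceil$ bits, by a fixed schedule of time $\tilde O(R)$ and cost $\tilde O(W)$.*

*Proof.* Take the weights $\varphi_P$ for $S$. Form a graph $G'$ on $S$ in which $w_{vv'}$ is the total weight of the paths between $v$ and $v'$, divided by $b(t)$. Its weighted degrees are at most $1$, and its total weight is at least $t/8$.

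First delete the edges of weight less than $1/(16t)$, losing at most $t/32$. Next let $\phi=1/(32\log_2(32t^2))$. While some component has a cut of conductance less than $\phi$, delete that cut and charge its weight to the side of smaller volume, at most $\phi$ per vertex.

Each charge at least halves the volume of the vertex's component. That volume starts at no more than $t$, and it is at least $1/(16t)$ until the vertex is isolated. So each vertex is charged at most $\log_2(32t^2)$ times, and we lose at most another $t/32$. The remaining graph has volume at least $t/8$, and its nontrivial components have conductance at least $\phi$.

Call a vertex *heavy* if its remaining degree is at least $1/64$, and *light* otherwise. The light vertices have volume at most $t/64$. Heavy vertices that are the only heavy vertex in their component also have volume at most $t/64$, because all their edges lead to light vertices. Hence at least $3t/32$ heavy vertices lie in components with two or more heavy vertices. Pairing them within components gives at least $t/32$ pairs.

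A heavy vertex has stationary probability at least $1/(64t)$. By Fact 2.3, for $J=O(\log^3(2t))$ the $J$-step lazy walks from the two members of a pair can be coupled to end at the same vertex with probability at least $1/2$. Condition on this event and join the two walks. Replace each step between $v$ and $v'$ by a path $P$ of $G$ between them, chosen with probability $\varphi_P/(b(t)w_{vv'})$. After removing cycles, we have a random route of at most $2JR$ edges.

The measure that puts unit mass on each heavy vertex is at most $64$ times the degree measure, which is stationary. So the unconditioned walks together cross $vv'$ at most $64Jw_{vv'}$ times in expectation. Conditioning at most doubles this.

Now draw $\lceil b(t)\rceil\le2b(t)$ independent routes for each pair. Each path $P$ is used at most $256J\varphi_P$ times in expectation. The expected load on $e$ is therefore at most $256JRu_e$, and the expected price is at most $256JW$. Since $Ru_e\ge1$, the Chernoff and Markov inequalities give an outcome with all loads $O(JLRu_e)$ and price $O(JW)$.

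Fix this outcome, view $e$ as $u_e$ parallel edges, and apply Fact 2.4 once in each direction. ∎

Start with $S_0=K$. Given $S_\ell$ with at least two members, apply Lemma 3.1. Call the pairs *level-$\ell$ links*. In each pair name one server the *parent* and the other the *child*, with $o$ always a parent. Remove the children to obtain $S_{\ell+1}$.

Put $t_\ell=|S_\ell|$. Since $t_{\ell+1}\le(31/32)t_\ell$, the process reaches $S_h=\{o\}$ with $h+1\le H$.

Each $j\in S_\ell$ *leads* a level-$\ell$ *group*. The level-$0$ groups are singletons. At each level a parent's group absorbs its child's group, and unpaired groups are unchanged. The level-$\ell$ groups partition $K$, and each is spanned by a tree of links of levels below $\ell$.

## 4 A Protocol for Tail Counts

Fix a non-decreasing function $a$ on the positive integers with $a(1)=1$. Let $T_\ell$ be the power of two in $[4Ht_\ell,8Ht_\ell)$, and let $\mathcal T=\{1,2,4,\dots,T_0\}$.

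### 4.1 Finding Large Coordinates

Given $m\ge1$, set
$$Q_\ell=32H\log_2(T_0)\,m\,a(T_\ell),\qquad q_\ell=\lceil m+4LQ_\ell\rceil .$$
The list lengths $q_\ell$ are non-increasing in $\ell$.

**Algorithm 1: Find$(\nu)$.**

1. Each server $j$ *marks* each coordinate $i$ independently with probability $\min\{1,Lx_i(j)/\nu\}$. Its list consists of the at most $q_0$ marked coordinates with the largest $x_i(j)$.
2. For $\ell=0,\dots,h-1$:
   - Each level-$\ell$ child sends its list to its parent, who adds it to its own.
   - The leader of each level-$(\ell+1)$ group $U$ sends its candidates down the links of $U$. It obtains $x_i(U)$ for each candidate by summing back up the links.
   - The leader keeps the at most $q_{\ell+1}$ candidates with the largest $x_i(U)$.
3. Server $o$ returns its list together with the exact values $x_i$.

Iteration $\ell$ handles at most $2q_\ell$ candidates per group, and it uses only links of levels $\ell'\le\ell$, for which $q_{\ell'}\ge q_\ell$. So the algorithm consists of $O(H^2)$ batches. In each batch, the links of a single level $\ell'$ carry $O(q_{\ell'})$ words each.

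**Lemma 4.1.** *Let $\nu\le\lambda<2\nu$, and suppose that $N_x(\lambda/t)\le mt^2a(t)$ for all $t\in\mathcal T$. With probability at least $1-(sH+n)e^{-L/3}$, Find$(\nu)$ returns every $i$ with $x_i\ge\lambda$.*

*Proof.* For a level-$\ell$ group $U$ and a power of two $t\le T_\ell$, define
$$\mu_U(t)=\sum_{i:\ x_i<\lambda,\ x_i(U)\ge\lambda/t}\frac{x_i(U)}{\lambda}.$$
The groups of one level are disjoint and the inputs are non-negative. Splitting the values $x_i$ into dyadic ranges therefore gives
$$\sum_{U\text{ of level }\ell}\mu_U(t)\le\sum_{i:\ \lambda/t\le x_i<\lambda}\frac{x_i}{\lambda}\le\sum_{t'=2,4,\dots,t}\frac2{t'}N_x(\lambda/t')\le4mt\,a(T_\ell).\tag{1}$$

Let $t_U$ be the largest power of two at most $T_\ell$ with $\mu_U(t_U)\le Q_\ell$. It exists because $\mu_U(1)=0$. If $t_U=t<T_\ell$, then $\mu_U(2t)>Q_\ell$, and by (1) at most $8mt\,a(T_\ell)/Q_\ell$ groups of the level have this property. Hence
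$$\sum_{U\text{ of level }\ell}\frac1{t_U}\le\frac{t_\ell}{T_\ell}+\log_2(T_0)\,\frac{8m\,a(T_\ell)}{Q_\ell}\le\frac1{2H}.$$
Summing over all levels, and counting a group once for each level at which it occurs, we obtain
$$\sum_U\frac{\lambda}{t_U}\le\frac\lambda2.\tag{2}$$

Call $i$ *strong in $U$* if $x_i(U)\ge\lambda/t_U$. This notion does not depend on the marks. We bound the number of coordinates that are strong in $U$ and marked by some member of $U$.

At most $N_x(\lambda)\le m$ of them have $x_i\ge\lambda$. The number of the others is a sum of independent indicators with mean at most $(L\lambda/\nu)\mu_U(t_U)\le2LQ_\ell$. It exceeds $4LQ_\ell$ with probability at most $e^{-L/3}$. Assume that this happens for no group.

A candidate that outranks a strong candidate is itself strong, and there are at most $q_\ell$ strong candidates. So no leader ever discards a candidate that is strong in its group.

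Now fix $i$ with $x_i\ge\lambda$. Call a server *safe* if $i$ is strong in every group that contains it. The unsafe servers are covered by groups with $x_i(U)<\lambda/t_U$, so by (2) they hold at most $\lambda/2$ of $x_i$. The safe servers thus hold at least $\lambda/2$, and the probability that none of them marks $i$ is at most $e^{-L/2}$. If a safe server marks $i$, then $i$ stays on the list at every level and reaches $o$. A union bound finishes the proof. ∎

### 4.2 Estimating All Tail Counts

Define
$$D_x(\lambda)=\max_{t\in\mathcal T}\frac{N_x(\lambda/t)}{t^2a(t)}.$$
The term $t=1$ shows that $D_x(\lambda)\ge N_x(\lambda)$.

**Theorem 4.2.** *Let $0<\eta\le1$, and suppose $G$ supports $t\mapsto a(8Ht)/\eta^2$ within time $R$ and cost $W$. In time $\tilde O(R)$ and cost $\tilde O(W)$, server $o$ can compute a vector $\hat x$ such that, with probability at least $0.99$,*
$$N_x(\lambda)-\eta D_x(\lambda)\le N_{\hat x}(\lambda)\le N_x(\lambda)\qquad\text{for all integers }\lambda\ge1.\tag{3}$$

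*Proof.* Let $\delta=\eta/4$ and $m=5L/\delta^2$. For $g=0,\dots,\lceil\log_2n\rceil$, use shared randomness to put each coordinate in a set $I_g$ independently with probability $2^{-g}$. Run Find$(\nu)$ on the restriction of $x$ to $I_g$, for every $g$ and every power of two $\nu\le M$.

We have $q_\ell=\tilde O(a(8Ht_\ell)/\eta^2)$. So each batch takes $\tilde O(1)$ uses of a schedule from Lemma 3.1, which gives the claimed time and cost.

Let $Z_g(\lambda)$ be the number of $i\in I_g$ with $x_i\ge\lambda$. Let $Y_g(\lambda)\le Z_g(\lambda)$ be the number of these that are returned by some run on $I_g$. By Bernstein's inequality, for each $g$ and $\lambda$,
$$|Z_g(\lambda)-2^{-g}N_x(\lambda)|\le\delta2^{-g}N_x(\lambda)+L/\delta\tag{4}$$
fails with probability at most $2e^{-L/3}$. Assume (4) for all $g$ and all $\lambda\le M$. Define
$$\hat N(\lambda)=\max\Big\{Y_0(\lambda),\ \max_g\Big\lceil\frac{2^g(Y_g(\lambda)-L/\delta)}{1+\delta}\Big\rceil\Big\}.$$
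This function is non-negative, integer valued and non-increasing, and it vanishes above $M$. It is therefore the tail count of a vector $\hat x$. By (4) and the integrality of $N_x$, we have $\hat N\le N_x$.

For the lower bound, fix $\lambda\le M$ and write $D=D_x(\lambda)\le n$. If $D<L/\delta^2$, then the hypothesis of Lemma 4.1 holds on $I_0=[n]$, and so $Y_0(\lambda)=N_x(\lambda)$.

Otherwise choose $g$ with $2^g\le\delta^2D/L<2^{g+1}$. By (4), for all $t\in\mathcal T$,
$$Z_g(\lambda/t)\le2^{1-g}D\,t^2a(t)+L/\delta\le mt^2a(t).$$
Lemma 4.1 gives $Y_g(\lambda)=Z_g(\lambda)$. Using (4) again,
$$\hat N(\lambda)\ge\frac{(1-\delta)N_x(\lambda)-2^{g+1}L/\delta}{1+\delta}\ge(1-2\delta)N_x(\lambda)-2\delta D\ge N_x(\lambda)-\eta D .$$
The total failure probability is at most $0.01$ when $c_0$ is large. ∎

### 4.3 Sum Approximation

*Proof of the upper bounds in Theorems 1.2 and 1.3.* Apply Theorem 4.2 with $a=b_f$ and $\eta=\epsilon/|\mathcal T|$, and output $\sum_if(\hat x_i)$.

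The doubling condition gives $\kappa_f(t)\le\Lambda\kappa_f(\lceil t/2\rceil)$, and hence $b_f(2t)\le\Lambda b_f(t)$. So $a(8Ht)/\eta^2=\tilde O(b_f(t)/\varepsilon^2)$, and the time and cost bounds follow by scaling.

Write $F=\sum_if(x_i)$ and $\partial f(\lambda)=f(\lambda)-f(\lambda-1)\ge0$. The error is
$$\sum_{\lambda\ge1}\partial f(\lambda)\big(N_x(\lambda)-N_{\hat x}(\lambda)\big)\ge0 .$$
Only values of $\lambda$ with $N_x(\lambda)\ge1$ contribute. For these, any $t\ge2$ with $\kappa_f(t)=n$ can be omitted from the maximum defining $D_x(\lambda)$, since its term is at most $1$. For every remaining $t$,
$$\sum_{\lambda\ge1}\partial f(\lambda)N_x(\lambda/t)=\sum_if(tx_i)\le\kappa_f(t)F\le t^2a(t)F.$$
Bounding the maximum by the sum and using (3), the error is at most $\eta|\mathcal T|F=\varepsilon F$. For $f(y)=y^k$ we have $b_f(t)\le t^{k-2}$, which gives Theorem 1.2(1). ∎

## 5 Lower Bounds

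The results of this section apply to every statistic.

**Theorem 5.1.** *Suppose a protocol $(1\pm\varepsilon)$-approximates a statistic on $G$ in time $R$ and cost $W$. Then:*

1. *$G$ supports $t\mapsto1+C(t^*)/t^*$ within time $O(LR)$ and cost $O(LW)$;*
2. *$G$ supports $t\mapsto\beta(t^*)$ within time $O(LR)$ and unrestricted cost.*

### 5.1 From a Missing Flow to a Metric

**Lemma 5.2.** *Let $|S|=t$. Suppose no weights satisfy Definition 1.1 for $S$ with $b(t)=B$, time $R'$ and cost $W'$. Then there are $y_e\ge0$, $\theta\ge0$ and $S^*\subseteq S$ with $|S^*|\ge t^*$ such that*
$$R'\sum_eu_ey_e+\theta W'<tB/8.$$
*Moreover, under the lengths $\xi_e=y_e+\theta p_e$, every path of at most $R'$ edges between distinct members of $S^*$ has length at least $1/2$. If $W'=\infty$, then $\theta=0$ and the term $\theta W'$ is omitted.*

*Proof.* Maximize $\sum_P\varphi_P$ subject to the upper bounds in Definition 1.1. The optimum is less than $tB/8$. The dual program minimizes $R'\sum_eu_ey_e+\theta W'+B\sum_vz_v$ over non-negative variables, subject to $\xi(P)+z_v+z_{v'}\ge1$ for every allowed path $P$ with ends $v,v'$. An optimal solution has $\sum_vz_v<t/8$. So more than $t/2$ servers have $z_v<1/4$, and we let $S^*$ be the set of these. ∎

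### 5.2 From a Metric to a Coordinator Protocol

Fix the protocol of Theorem 5.1, and let $\mathrm{bits}_e$ be the number of bits it sends over $e$. Suppose that every path of at most $8R$ edges between distinct members of a set $S^*\subseteq K$ has $\xi$-length at least $1/2$.

Put $\gamma=1/(16R)$, and let $\mathrm{dist}$ be the shortest-path metric for the lengths $\xi_e+\gamma$. Distinct members of $S^*$ are at distance at least $1/2$. So the open balls $B_v$ of radius $1/4$ around them are disjoint. Let $E_v$ be the set of edges with an endpoint in $B_v$. Each edge lies in at most two of these sets.

**Lemma 5.3.** *Let $S'\subseteq S^*$ have size $t'\ge2$. If every execution satisfies $\sum_{v\in S'}\sum_{e\in E_v}\xi_e\,\mathrm{bits}_e\le X$, then $t'+C(t')=O(LX)$.*

*Proof.* Place the inputs of a $t'$-server instance at $S'$, and give all other servers the zero vector. Choose a shared uniform $\rho\in(0,1/16)$. For a node $w$ and $0\le j\le R$, say that

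- server $v\in S'$ *owns* $(w,j)$ if $\mathrm{dist}(v,w)+j\gamma<3/16+\rho$;
- the coordinator *owns* $(w,j)$ if $\mathrm{dist}(S',w)-j\gamma>\rho$.

Every pair has an owner. Indeed, if the coordinator does not own $(w,j)$, then some $v$ has $\mathrm{dist}(v,w)+j\gamma\le\rho+1/8$. An owner of $(w,j)$ also owns $(w,j-1)$ when $j\ge1$, and an owner of $(w,0)$ knows the input of $w$. Server $v$ owns only nodes of $B_v$.

*The simulation.* After stage $j$, each owner of $(w,j)$ will know the state of $w$ after round $j$. To maintain this, it needs the round-$j$ message from each neighbor $w'$ of $w$. If it owns $(w',j-1)$, it computes the message itself. Otherwise a fixed owner of $(w',j-1)$ *forwards* the message, if it is nonempty, through the coordinator. A fixed owner of $(o,R)$ produces the output.

Let $e=ww'$. Server $v$ needs this message forwarded only if
$$\mathrm{dist}(v,w)+j\gamma<3/16+\rho\le\mathrm{dist}(v,w')+(j-1)\gamma\le\mathrm{dist}(v,w)+j\gamma+\xi_e .$$
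This has probability at most $16\xi_e$, and it requires $e\in E_v$. The coordinator needs the message forwarded only if
$$\mathrm{dist}(S',w')-(j-1)\gamma\le\rho<\mathrm{dist}(S',w)-j\gamma\le\mathrm{dist}(S',w')-(j-1)\gamma+\xi_e .$$
This also has probability at most $16\xi_e$, and it requires $e\in E_v$ for some $v\in S'$. The network's execution does not depend on $\rho$. So at most $32X$ bits are forwarded in expectation.

*Removing free silence.* Attach a one-word header to each forwarded message. Each server tells the coordinator the next stage in which it would forward something if it received nothing before then. It does so at the start, and again after every stage in which it sends or receives. The coordinator then always knows whom to call on. The expected communication is $O(L(t'+X))$. Truncating by Markov's inequality gives $C(t')=O(L(t'+X))$.

*Bounding $t'$.* It remains to show that $t'=O(X)$. In the simulation with free silence, call a server *active* if it sends or receives a forwarded message. On every input, the expected number of active servers is at most $64X$.

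Consider three inputs. In $\mathcal I_0$ all vectors are zero. In $\mathcal I_1$ every member of $S'$ holds the first unit vector, which is allowed because $M\ge s$. In $\mathcal I_v$ only $v$ holds that vector.

Fix $v$ with $o\notin B_v$, and fix all random choices. Suppose $v$ is inactive on both $\mathcal I_0$ and $\mathcal I_1$. By induction over the stages, on $\mathcal I_v$ it behaves as on $\mathcal I_1$, while all other parties behave as on $\mathcal I_0$. The outputs on $\mathcal I_v$ and $\mathcal I_0$ then agree. One of them must be wrong, since a correct output is positive on $\mathcal I_v$ and zero on $\mathcal I_0$. So this event has probability at most $1/5$.

At least $t'-1$ servers have $o\notin B_v$. Summing over them gives $\frac45(t'-1)\le128X$. ∎

### 5.3 Completing the Lower Bounds

*Proof of Theorem 5.1.* Let $A\ge8$ be a large constant multiple of $L$.

For part 1, suppose support fails at a set of size $t$, with $B=1+C(t^*)/t^*$, time $AR$ and cost $AW$. With the lengths from Lemma 5.2, every execution satisfies
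$$\sum_e\xi_e\,\mathrm{bits}_e\le2R\sum_eu_ey_e+\theta W<\frac{tB}{4A}.$$
Apply Lemma 5.3 to any $t^*$ members of $S^*$, with $X=tB/(2A)\le t^*B/A$. It gives $t^*B=O(Lt^*B/A)$, a contradiction.

For part 2, let $B=\beta(t^*)=1+C(t')/t'$ with $2\le t'\le t^*$. Suppose support fails with time $AR$. Now $\theta=0$. The numbers $X_v=2R\sum_{e\in E_v}u_ey_e$ for $v\in S^*$ sum to less than $tB/(2A)$. Since $|S^*|>t/2$, the $t'$ smallest of them sum to at most $t'B/A$. Lemma 5.3, applied to those servers, gives the same contradiction. ∎

*Proof of Theorem 1.2(2).* Fact 2.2 and $t\le2t^*$ give $t^{k-2}/\varepsilon^2=\tilde O(1+C(t^*)/t^*)$. Apply Theorem 5.1(1) and scaling. ∎

*Proof of the lower bound in Theorem 1.3.* Fix $t\ge2$. Let $y\le M$ maximize $f(ty)/f(y)$, and put $J=\lfloor\kappa_f(t)/2\rfloor\le n$. Split $\min\{ty,M\}$ into $t$ non-negative integers, each at most $y$.

Given a disjointness instance on $[J]$, player $j$ places the $j$-th integer on each element of its set. The sum $\sum_if(x_i)$ is at most $Jf(y)\le f(ty)/2$ in the disjoint case, and at least $f(ty)$ in the other. Since $\varepsilon\le1/4$, an estimate distinguishes them. By Fact 2.1, $C(t)+1\ge J/(c_1t)$.

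It follows that $b_f(t)=O(\beta(t))$. Hence $b_f(t)\le\Lambda b_f(t^*)=O(\beta(t^*))$, and Theorem 5.1(2) applies. ∎

## 6 Explicit Bounds for Frequency Moments

We now prove the bounds in Table 1. By Theorem 1.2, it suffices to determine when $G$ supports $b(t)=t^{k-2}/\varepsilon^2$.

**Cost on arbitrary networks.** Take $t$ servers that are pairwise at distance at least $r_t$. Any admissible weights for them have price at least $t\,b(t)r_t/8$.

Conversely, let $|S|=t$. While at least $t^*$ members of $S$ are unpaired, two of them are within distance $r_{t^*}$, and we pair them. This yields between $t/4$ and $t/2$ pairs. Put weight $b(t)$ on a cheapest path for each pair. The price is at most $t\,b(t)r_{t^*}/2=O((t^*)^{k-1}r_{t^*}/\varepsilon^2)$, and the time is polynomial.

**Cost when all nodes are servers.** With unit prices, $r_s=1$. Open balls of radius $r_t/2$ around $t$ servers attaining $r_t$ are disjoint, and each has at least $r_t/2$ nodes. So $r_t\le2s/t$, and $s^{k-1}\le\max_tt^{k-1}r_t\le2s^{k-1}$.

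**Time on arbitrary networks.** Take a cut attaining $\chi_t$, and choose $t$ servers in distinct components. Every path between them crosses the cut, so $t\,b(t)/8\le R\chi_t$. Thus $\tau_G(b)\ge\Psi/8$.

Conversely, suppose support fails at a set of size $t$ for some $R\ge|V|$. Lemma 5.2 gives lengths $y_e$ with $\sum_eu_ey_e<t\,b(t)/(8R)$, under which $t^*$ servers are pairwise at distance at least $1/2$. Cut out the balls around them of a uniformly random radius in $(0,1/4)$. Each edge is cut with probability at most $8y_e$. Hence $\chi_{t^*}<t\,b(t)/R$, which gives $R<2^{k-1}\Psi$. So $\tau_G(b)=O(\Psi+|V|)$.

**Time on regular graphs.** Taking $S=V$ gives $s\,b(s)/8\le Rsd/2$, which is the lower bound. For the upper bound, let $|S|=t$ and consider two cases.

If $td\ge2s$, consider each node with at least two neighbors in $S$. List those neighbors cyclically, and put weight $b(t)/(2d)$ on the two-edge path through the node between each consecutive pair. There are at least $td-s\ge td/2$ such paths, counted with multiplicity. Each server ends at most $2d$ of them, and each edge lies on at most four. So time $O(b(s)/d+1)$ suffices.

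If $td<2s$, take a breadth-first spanning tree. Its depth is at most $3s/d$, by the standard diameter bound for graphs of minimum degree $d$. Any even set of vertices of a tree can be paired by edge-disjoint paths. Pair $2\lfloor t/2\rfloor$ members of $S$ in this way, with weight $b(t)$ on each path. Then time $O(s/d+(s/d)^{k-2}/\varepsilon^2)$ suffices.

For $k\ge3$, both bounds are $O(s^{k-2}/(d\varepsilon^2))$. ∎

## 7 Lifting Protocols for Stable Statistics

We first check the examples of stable statistics. Let $x,y$ be as in Definition 1.4.

- Sums are $1$-stable because $\sum_if(x_i)=\sum_\lambda\partial f(\lambda)N_x(\lambda)$.
- The sum of the $j$ largest entries of $x$ is $\sum_\lambda\min\{j,N_x(\lambda)\}$. So $x$ weakly majorizes $y$, and $(1+\delta)y$ weakly majorizes $x$. Symmetric norms are monotone under weak majorization, so they are $1$-stable.
- The entropy is $\ln F_1-(\sum_ix_i\ln x_i)/F_1$. Both sums change by a factor in $[1,1+\delta]$, and their ratio is at most $\ln M$. So the entropy changes by at most $(1+\ln M)\delta$.

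For the rest of this section, $\Phi$ is $\Lambda$-stable. The functions $C$ and $\beta$ refer to its $1\pm\varepsilon$ approximation in dimension $4n$. Put $\sigma=32H=O(\log s)$, and define
$$\beta^*(t)=\beta(t^*),\qquad\Gamma=\min\Big\{\beta(\sigma),\ \max_{2\le t\le s}\frac{\beta(\sigma t)}{\beta(t)}\Big\}.$$

**Theorem 7.1.** *On every network:*

1. *any $1\pm\varepsilon$ approximation of $\Phi$ in dimension $4n$ needs time $\Omega(\tau_G(\beta^*)/L)$;*
2. *on inputs of dimension $n$, the protocol of Theorem 4.2 can be run in time $\tilde O\big(\Gamma(\Lambda/\varepsilon)^4\,\tau_G(\beta^*)\big)$ so that $\Phi(\hat x)=e^{\pm O(\varepsilon\log M)}\Phi(x)$ with probability at least $0.99$.*

Under the hypothesis of Theorem 1.5, $\Gamma\le\beta(\sigma)=\mathrm{poly}(L/\varepsilon)$, so that theorem follows. The factor $\Gamma$ is also polylogarithmic whenever $\beta(2t)=O(\beta(t))$, however large $\beta$ is.

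Part 1 is Theorem 5.1(2). We prove part 2 below.

### 7.1 Coordinates That Cannot Matter

Let $\delta=\varepsilon/\Lambda$, and define
$$J(t)=\lceil c_1t^2\beta(t)\rceil,\qquad\omega(t)=\lceil J(t)/\delta\rceil=O(t^2\beta(t)/\delta).$$
For nonzero vectors, write $d_\Phi(x,y)=|\ln\Phi(x)-\ln\Phi(y)|$. All vectors below have entries at most $M$.

**Lemma 7.2.** *Let $t\ge2$ and $m,\mu\ge1$ be integers. Let $w$ have $m$ coordinates, each at most $t\mu$. If $z$ has at most $2n$ nonzero entries and $N_z(\mu)\ge m\,\omega(t)$, then $d_\Phi(z,z\oplus w)\le6\varepsilon$.*

*Proof.* Write $w=w(1)+\dots+w(t)$, with non-negative integer entries at most $\mu$. Given a disjointness instance on $[J(t)]$, allocate a block of $m$ fresh coordinates to each element. Player $j$ places $w(j)$ in the block of each element of its set. Player $1$ also holds $z$. Since $mJ(t)\le\delta N_z(\mu)$, the construction fits in dimension $4n$.

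The sum of the inputs is $z\oplus g$ in the disjoint case, and $z\oplus w\oplus g$ in the other. In either case $g$ has at most $\delta N_z(\mu)$ nonzero entries, each at most $\mu$. Appending $g$ therefore increases each tail count by a factor of at most $1+\delta$. By stability it changes $\ln\Phi$ by at most $\varepsilon$.

A correct estimate adds a logarithmic error of at most $2\varepsilon$. If $d_\Phi(z,z\oplus w)>6\varepsilon$, the estimate would decide disjointness using $C(t)+1<t\beta(t)\le J(t)/(c_1t)$ bits. This contradicts Fact 2.1. ∎

For $t\ge2$, put $\bar t=\max\{2,\lceil2t/\sigma\rceil\}$. Then $\bar t\le t$ and $\sigma\bar t\ge2t$.

**Lemma 7.3.** *Let $w$ have $m\ge1$ coordinates, each at most $2t\mu$, and let $z\oplus w$ have at most $n$ nonzero entries. If*
$$N_z(\mu)\ge m\cdot\min\{\omega(2t),\ \omega(\sigma)\,\omega(\bar t)\},$$
*then $d_\Phi(z,z\oplus w)\le18\varepsilon$.*

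*Proof.* If the first term attains the minimum, apply Lemma 7.2 with $2t$ players.

Otherwise let $w'$ consist of $m\,\omega(\bar t)\le n$ copies of $\mu'=\min\{\sigma\mu,M\}$. Consider the chain
$$z,\qquad z\oplus w',\qquad z\oplus w'\oplus w,\qquad z\oplus w .$$
Lemma 7.2 with $\sigma$ players and threshold $\mu$ bounds the first and last steps. The entries of $w$ are at most $\bar t\mu'$. So Lemma 7.2 with $\bar t$ players and threshold $\mu'$ bounds the middle step. ∎

### 7.2 Proof of Theorem 7.1(2)

Set $\eta=\delta/2$ and $a(1)=1$. For $t\ge2$ set
$$a(t)=c_2(\sigma/\delta)^2\min\{\beta(2t),\ \beta(\sigma)\beta(\bar t)\}.$$
This function is non-decreasing. For a large constant $c_2$ it satisfies
$$t^2a(t)-1\ge\min\{\omega(2t),\ \omega(\sigma)\,\omega(\bar t)\}.\tag{5}$$

For $2\le t\le s$ we have $16Ht\le\sigma t^*$ and $\overline{8Ht}\le t^*$. Thus $a(8Ht)\le c_2(\sigma/\delta)^2\,\Gamma\beta(t^*)$. The time bound follows from Theorem 4.2 and scaling.

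Assume (3). If $x=0$, then $\hat x=0$. Otherwise call an integer $\lambda$ *masked* if $N_x(\lambda)\ge1$ and
$$N_x(\lambda/t)>t^2a(t)N_x(\lambda)\quad\text{for some }t\in\mathcal T\text{ with }t\ge2.$$
At every unmasked $\lambda$, (3) gives
$$N_{\hat x}(\lambda)\le N_x(\lambda)\le(1+\delta)N_{\hat x}(\lambda).\tag{6}$$
The value $\lambda=1$ is never masked, so $\hat x\ne0$.

Sort $x$ and $\hat x$ in decreasing order, so that $\hat x_i\le x_i$ for all $i$. For integers $\nu\ge1$, define the hybrid vector
$$y^{\nu}_i=\max\{\hat x_i,\ \min\{x_i,\nu-1\}\}.$$
Its tail counts agree with those of $x$ at integers below $\nu$, and with those of $\hat x$ from $\nu$ on. In particular, $y^1=\hat x$, and $y^\nu=x$ for $\nu>M$. It suffices to show that $d_\Phi(y^\nu,y^{2\nu})\le37\varepsilon$ for every $\nu$, and then to sum over the $O(\log M)$ powers of two.

Let $\lambda$ be the smallest masked integer in $[\nu,2\nu)$, or $2\nu$ if there is none. The tail counts of $y^\nu$ and $y^\lambda$ differ only at unmasked integers. By (6) and stability, $d_\Phi(y^\nu,y^\lambda)\le\varepsilon$. If $\lambda=2\nu$, we are done.

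Otherwise let $t$ witness that $\lambda$ is masked, and put $m=N_x(\lambda)$ and $\mu=\lceil\lambda/t\rceil$. The vectors $y^\lambda$ and $y^{2\nu}$ can differ only at coordinates with $x_i\ge\lambda$ and $\hat x_i<2\nu$. There are at most $m$ such coordinates, and on them both vectors are less than $2\nu\le2t\mu$.

Let $z$ be the common part of the two vectors outside these coordinates. Since $\mu<2\nu$,
$$N_z(\mu)\ge N_{y^{2\nu}}(\mu)-m=N_x(\lambda/t)-m>(t^2a(t)-1)\,m.$$
By (5) and Lemma 7.3, both $y^\lambda$ and $y^{2\nu}$ are within $18\varepsilon$ of $z$ in $d_\Phi$. Therefore $d_\Phi(y^\nu,y^{2\nu})\le37\varepsilon$. ∎
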